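# The additive Richardson iteration contracts in the Thompson metric: spectral norm estimates and a sharp GLT closure criterion for the Karcher mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the additive Richardson iteration for the Karcher mean of $k$ Hermitian positive definite (HPD) matrices, when the inputs and the initial matrix have spectra in $[a,b]\subset(0,\infty)$. Let $R=\log(b/a)$ and let $\alpha\le1$ be the step size multiplied by $k$. We prove that the iteration is a strict contraction in the Thompson metric if $\alpha<2/(1+2R)$. For $R\ge1/2$ this is the exact threshold for contraction, and it is four times the step bound of Ferri, Loi, Serra-Capizzano and Tento. Their normalized Schatten estimates are replaced by dimension-independent estimates in the spectral norm and in every unitarily invariant norm. The convergence factor is optimal up to a term exponentially small in $1/\alpha-R$.

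We then consider generalized locally Toeplitz (GLT) sequences with positive semidefinite symbols. GLT closure holds for all HPD sequences with prescribed symbols if and only if the mean of the symbols vanishes almost everywhere, or their kernels are linearly independent almost everywhere. This disproves a closure statement in the literature for commuting symbols. For HPD Toeplitz inputs, closure holds with no condition on the kernels.

## 1. Introduction

The Karcher mean is the standard geometric mean of several HPD matrices, and in general it has to be computed iteratively. For matrices arising from a discretization, the order $m$ increases with the resolution. It is therefore important to know which error bounds survive as $m\to\infty$, and which asymptotic structure the mean inherits.

Ferri, Loi, Serra-Capizzano and Tento [7] addressed both questions through the additive Richardson iteration $X_\nu$, with step $\hat\theta=\alpha/k$. If the inputs and $X_0$ lie between $aI$ and $bI$, and $\alpha\le1/(2(1+2R))$, their main theorem states that the mean $G$ satisfies

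$$
m^{-1/p}\|X_\nu-G\|_p\le bR\,(1-\alpha)^{\nu/\max\{2,p\}},\qquad 1\le p<\infty. \tag{1.1}
$$

They deduced that the Karcher mean of HPD GLT sequences is GLT when all the symbols are positive definite almost everywhere (a.e.). The rate in (1.1) disappears as $p\to\infty$, so (1.1) does not control the worst direction of the error uniformly in $m$.

**Novelty of the results.** Under the same hypotheses, Theorem 1 gives

$$
\|X_\nu-G\|\le bR\,\min\Big\{(1-\alpha)^{\nu/2},\ 12\,(1-\alpha+\alpha\eta)^{\nu}\Big\},\qquad \eta\le\min\{\tfrac14,\,2e^{-2-6R}\}, \tag{1.2}
$$

in the spectral norm. The first bound already implies (1.1) for all $p$, with the same constant. The second nearly doubles the exponent, and no factor below $1-\alpha$ is possible. Theorem 1 also covers all steps $\alpha\le1$ with $\alpha<2/(1+2R)$, and it bounds the error in terms of the initial error in every unitarily invariant norm. Theorem 2 replaces the positive definiteness of the symbols by a necessary and sufficient condition.

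**Technical content.** The proof of (1.1) relies on the decrease of the least squares objective, which is a Frobenius norm quantity. Order arguments do not apply directly either, because the function $y-\alpha y\log y$ behind the iteration is not operator monotone. We show that its Löwner kernel is a positive semidefinite kernel minus a small kernel of rank one. Thus the derivative of the iteration is a difference of two positive maps, and the second one is too small to destroy contraction.

**Matrix means and their computation.** The iteration is due to Bini and Iannazzo [5], who proved local convergence. Zhang [16] gave a different, parameter-free method with asymptotically linear convergence. The closest results in the Thompson metric are those of Lim and Pálfia [14]. They show that the flow of which our iteration is the explicit Euler scheme contracts by $e^{-t}$, and that its implicit scheme contracts as well. Each implicit step, however, is itself a Karcher mean.

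Estimating Thompson contraction through the derivative goes back to Nussbaum [15]; see Gaubert and Qu [10] for order-preserving flows. The conditional definiteness of Löwner kernels of operator convex functions is known from Bhatia and Sano [4]. Our contribution is the quantitative splitting in Lemma 2 and its consequences.

**Spectral distributions and related GLT results.** For two inputs, closure holds when one symbol is invertible a.e. [1]. For any number of inputs, it holds when all symbols are invertible a.e. [7]. In [11] closure is asserted for two arbitrary commuting symbols, which according to [7] settles Conjecture 10.1 of [9]. Section 5 shows that this assertion fails even for scalar symbols. For semi-infinite Toeplitz matrices with positive continuous scalar symbols, Bini, Iannazzo and Meng [6] proved that the mean is Toeplitz up to a compact correction. Theorem 3 includes a finite-size trace norm bound of this kind.

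**Organization of the work.** Section 2 collects the tools. Section 3 contains the estimates for the iteration, and Section 4 the closure results. Section 5 gives an explicit counterexample, and Section 6 lists open problems.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_p$ for the Schatten norms, and $\|\cdot\|_{\rm ui}$ for an arbitrary unitarily invariant norm. The Löwner order is $\preceq$, an order interval is $[aI,bI]$, and $B^\dagger$ is the Moore–Penrose inverse. PSD means Hermitian positive semidefinite. The Thompson metric on HPD matrices is

$$
d_T(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|=\min\{r\ge0:\ e^{-r}X\preceq Y\preceq e^rX\}.
$$

### 2.2. Multilevel block GLT sequences

The index $n$ runs through a fixed sequence of multi-indices in $\mathbb N^d$ with $\min_l n_l\to\infty$. The matrices have order $m=sN(n)$, where $N(n)=n_1\cdots n_d$. Symbols are measurable $s\times s$ matrix functions on $\Omega=[0,1]^d\times[-\pi,\pi]^d$. For Hermitian matrices, $\{A_n\}\sim_\lambda\kappa$ means

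$$
\frac1m\operatorname{tr}\phi(A_n)\longrightarrow\frac1{s|\Omega|}\int_\Omega\operatorname{tr}\phi(\kappa)\qquad(\phi\in C_c(\mathbb R)).
$$

Let $p(B)$ be the average of $\sigma/(1+\sigma)$ over the singular values $\sigma$ of $B$. A sequence $\{Z_n\}$ is *zero-distributed* if $p(Z_n)\to0$. We use the following standard facts [3]; see also [2] for GLT5.

- **GLT1.** If $\{A_n\}\sim_{\rm GLT}\kappa$ and the $A_n$ are Hermitian, then $\{A_n\}\sim_\lambda\kappa$.
- **GLT2.** Toeplitz sequences $T_n(f)$, with $f\in L^1$, have symbol $f$. Diagonal sampling sequences $D_n(u)$, with $u$ continuous a.e., have symbol $u$. The sequences with symbol $O$ are exactly the zero-distributed ones.
- **GLT3.** Symbols respect sums, products, adjoints and continuous functions of Hermitian sequences. They respect inverses when the symbol is invertible a.e.
- **GLT4.** If $\{A_n\}\sim_{\rm GLT}\kappa$, then $p(A_n)\to|\Omega|^{-1}\int_\Omega p(\kappa)$.
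- **GLT5.** Every measurable function is the symbol of some GLT sequence.

### 2.3. The Karcher mean

The mean $\mathcal G(A_1,\dots,A_k)$, also written $\mathcal G(A_i)$, is the unique HPD solution $X$ of

$$
V(X):=\frac1k\sum_{i=1}^k\log(X^{-1/2}A_iX^{-1/2})=O. \tag{2.1}
$$

For two inputs it is $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. We use the following properties [12].

- **K1.** $\mathcal G$ is continuous, monotone, positively homogeneous and jointly concave.
- **K2.** $\mathcal G$ commutes with congruences and direct sums. It equals $(A_1\cdots A_k)^{1/k}$ for commuting inputs.
- **K3.** $\det\mathcal G(A_i)=\prod_i(\det A_i)^{1/k}$, and $\mathcal G(A_i)\preceq\frac1k\sum_iA_i$.

For PSD inputs, $\mathcal G(B_i)$ denotes the decreasing limit of $\mathcal G(B_i+\varepsilon I)$ as $\varepsilon\downarrow0$. Monotonicity, homogeneity, concavity and K3 pass to this limit. By K2, if $J^*J=I$ and the $S_i$ are PSD, then

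$$
\mathcal G(JS_iJ^*)=J\,\mathcal G(S_i)\,J^*. \tag{2.2}
$$

Section 4 uses two results of [7].

**Theorem A** ([7, Theorem 3]). *If $\{A_n^{(i)}\}\sim_{\rm GLT}\kappa_i$, all $A_n^{(i)}$ are HPD and all $\kappa_i$ are HPD a.e., then $\{\mathcal G(A_n^{(i)})\}\sim_{\rm GLT}\mathcal G(\kappa_i)$.*

**Lemma B** ([7, Lemma 6]). *Let $L_{n,r}\preceq H_n\preceq U_{n,r}$ be Hermitian. Suppose that, for each $r$, the outer sequences are GLT, and that their symbols both tend to $\xi$ in measure as $r\to\infty$. Then $\{H_n\}\sim_{\rm GLT}\xi$.*

## 3. Dimension-independent spectral norm estimates

With $\alpha=k\hat\theta$, the additive Richardson iteration of [5, 7] is

$$
X_{\nu+1}=F(X_\nu),\qquad F(X)=X^{1/2}W(X)X^{1/2},\qquad W(X)=I+\alpha V(X). \tag{R}
$$

**Theorem 1.** *Let $A_1,\dots,A_k,X_0\in[aI,bI]$ have any order $m$, where $0<a\le b$. Let $G=\mathcal G(A_i)$ and $R=\log(b/a)$, and suppose that*

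$$
0<\alpha\le1,\qquad \alpha<\frac2{1+2R}. \tag{3.1}
$$

*Define*

$$
\mu=\frac1\alpha-R,\qquad \eta=\min\Big\{\frac1{2\mu},\,2e^{2-2\mu}\Big\},\qquad \beta=\alpha(1-\eta),\qquad \Lambda=\frac2{(1-\eta)(1-\alpha R)},
$$

$$
a_*=\min\{a,\,b(1-\alpha R)\},\qquad R_*=\log\frac b{a_*},\qquad q=1-\frac\beta{1+\alpha R_*}.
$$

*Then $0<\eta<1$, $a_*>0$ and $q\le1-\beta/2$. Moreover, $a_*=a$ if $\alpha\le1/(1+R)$. The following statements hold.*

*(i) $F$ maps $\mathcal D=[a_*I,bI]$ into itself, and*

$$
d_T(F(X),F(Y))\le q\,d_T(X,Y)\qquad(X,Y\in\mathcal D).
$$

*(ii) With $C_1=\Lambda(1-\alpha R)^{-4}$, for all $\nu\ge0$,*

$$
\|X_\nu-G\|\le b\,d_T(X_\nu,G)\le bR\,\min\{q^\nu,\ C_1(1-\beta)^\nu\}.
$$

*(iii) With $C_2=(b/a)^{1+3\Lambda}$, for every unitarily invariant norm and all $\nu\ge0$,*

$$
\|X_\nu-G\|_{\rm ui}\le C_2\,(1-\beta)^\nu\,\|X_0-G\|_{\rm ui}.
$$

*If $\alpha\le1/(2+R)$, then in the Frobenius norm $1-\beta$ can be replaced by $1-\alpha$.*

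### 3.1. Auxiliary estimates

The hypotheses of Theorem 1 are in force throughout this subsection. We begin with the parameters and the invariant interval. The comparison with scalar functions below is the one used in [7, Lemma 1].

**Lemma 1.** *We have $0<\eta<1$, $a_*>0$, $\alpha R_*<1$ and $\beta\le1/2$. Also $a_*=a$ if $\alpha\le1/(1+R)$. For $X\in\mathcal D$,*

$$
F(X)\in\mathcal D,\qquad -RI\preceq V(X)\preceq R_*I.
$$

*Proof.* Condition (3.1) gives $\mu>1/2$, hence $0<\eta<1$. It also gives $1-\alpha R\ge1/(1+2R)$. Thus $a_*>0$ and $R_*\le\max\{R,\log(1+2R)\}$. Since $\alpha R<1$ and $\alpha\log(1+2R)\le2/e$, we obtain $\alpha R_*<1$. If $\alpha\le1/(1+R)$, then $1-\alpha R\ge1/(1+R)\ge e^{-R}$, so $a_*=a$.

The bound $\beta\le1/2$ is clear if $\alpha\le1/2$. Otherwise $\mu\in(1/2,2)$. On this interval $e^{2\mu-2}\le4\mu$, by convexity and inspection of the endpoints. Hence $\eta=1/(2\mu)\ge\alpha/2$, and $\beta\le\alpha-\alpha^2/2\le1/2$.

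Operator monotonicity of the logarithm gives

$$
(\log a)I-\log X\preceq V(X)\preceq(\log b)I-\log X. \tag{3.2}
$$

This proves the bounds on $V$. It also gives $h_a(X)\preceq F(X)\preceq h_b(X)$, where $h_c(x)=x+\alpha x\log(c/x)$. For $0<x\le b$ we have $h_b(x)\le x+\alpha(b-x)\le b$. The function $h_a$ is concave, with $h_a(a_*)\ge a_*$ and $h_a(b)=b(1-\alpha R)\ge a_*$. So $h_a\ge a_*$ on $[a_*,b]$. ∎

Put $h(y)=y-\alpha y\log y$, and let $h^{[1]}(x,y)$ be its first divided difference, with $h^{[1]}(y,y)=h'(y)$. A real symmetric kernel is called PSD if all its finite sample matrices are PSD. The next lemma is the main step.

**Lemma 2.** *On $(0,e^R]\times(0,e^R]$ we have $h^{[1]}=\varphi_+-\varphi_-$, where $\varphi_\pm$ are PSD kernels and $\varphi_-(y,y)\le\alpha\eta/2$.*

*Proof.* Set $\ell=h^{[1]}/\alpha$ and $u_t(x)=t/(x+t)$. For $T>0$,

$$
-y\log y=\int_0^T\frac{y}{y+t}\,dt-y\log T-y\log(1+y/T).
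$$

Taking divided differences and letting $T\to\infty$, we get

$$
\ell(x,y)=\frac1\alpha+\lim_{T\to\infty}\Big(\int_0^Tu_t(x)u_t(y)\,\frac{dt}t-\log T\Big). \tag{3.3}
$$

It suffices to find a PSD kernel $P$, a constant $c>0$ and a real function $w$ such that

$$
\ell(x,y)=P(x,y)+c+w(x)+w(y),\qquad w^2/c\le\eta/2. \tag{3.4}
$$

Indeed, we can then take

$$
\varphi_+=\alpha P+\frac\alpha c\,(c+w(x))(c+w(y)),\qquad \varphi_-=\frac\alpha c\,w(x)w(y).
$$

We give one construction for each term in the definition of $\eta$.

*First construction.* Let $M=e^R$. By (3.3), the kernel

$$
\begin{aligned}
P(x,y)&=\ell(x,y)-\ell(x,M)-\ell(y,M)+\ell(M,M)\\
&=\int_0^\infty\big(u_t(x)-u_t(M)\big)\big(u_t(y)-u_t(M)\big)\frac{dt}t
\end{aligned}
$$

is PSD. Since $h$ is concave, $\ell(x,M)$ decreases on $(0,M]$ from $\ell(0^+,M)=\mu$ to $\ell(M,M)=\mu-1$. Thus $w(x)=\ell(x,M)-\mu+\frac12$ satisfies $|w|\le\frac12$. The identity in (3.4) holds with $c=\mu$, and $w^2/c\le1/(4\mu)$.

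*Second construction.* Let $\tau=e^{1/\alpha-1}$ and $v_t=1-u_t$. Split the integral in (3.3) at $\tau$. For $t>\tau$ use

$$
u_t(x)u_t(y)=1-v_t(x)-v_t(y)+v_t(x)v_t(y),\qquad \int_\tau^\infty v_t(x)\frac{dt}t=\log(1+x/\tau).
$$

This gives the identity in (3.4) with $c=1/\alpha-\log\tau=1$, with $w(x)=-\log(1+x/\tau)$, and with

$$
P(x,y)=\int_0^\tau u_t(x)u_t(y)\frac{dt}t+\int_\tau^\infty v_t(x)v_t(y)\frac{dt}t.
$$

Here $|w|\le e^R/\tau=e^{1-\mu}$, so $w^2/c\le e^{2-2\mu}$. ∎

We now transfer the splitting to the derivative of $F$. For $Z\in\mathcal D$ and Hermitian $U$, define

$$
\mathcal L_Z(U)=Z^{-1/2}\,DF(Z)[Z^{1/2}UZ^{1/2}]\,Z^{-1/2}.
$$

**Lemma 3.** *With $W=W(Z)$,*

$$
\pm\mathcal L_Z(U)\preceq\|U\|\,(W-\beta I), \tag{3.5}
$$

$$
\|\mathcal L_Z(U)\|_{\rm ui}\le(\|W\|-\beta)\,\|U\|_{\rm ui}. \tag{3.6}
$$

*If $\alpha\le1/(1+R)$, then also $\|\mathcal L_Z(U)\|_2\le(\|W\|-\alpha)\|U\|_2$.*

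*Proof.* We have $F=\frac1k\sum_iF_i$, where $F_i(X)=X-\alpha X\log(A_i^{-1}X)$. For any $M_i$ with $M_iM_i^*=A_i$,

$$
F_i(X)=M_i\,h\big(M_i^{-1}X(M_i^*)^{-1}\big)\,M_i^*.
$$

Let $Y_i=Z^{1/2}A_i^{-1}Z^{1/2}$, whose spectrum lies in $(0,e^R]$. Choose $M_i=Z^{1/2}Y_i^{-1/2}$, so that $M_i^{-1}Z(M_i^*)^{-1}=Y_i$.

For a kernel $\varphi$, let $\mathcal S_i^\varphi$ be entrywise multiplication by $[\varphi(y_j,y_l)]$ in an orthonormal eigenbasis of $Y_i$, with eigenvalues $y_j$. The Daleckii–Krein formula gives $Dh(Y_i)=\mathcal S_i^{h^{[1]}}$. Therefore

$$
\mathcal L_Z(U)=\frac1k\sum_iY_i^{-1/2}\,\mathcal S_i^{h^{[1]}}\big(Y_i^{1/2}UY_i^{1/2}\big)\,Y_i^{-1/2}=\frac1k\sum_i\mathcal S_i^{h^{[1]}}(U).
$$

In particular, $\mathcal L_Z$ is self-adjoint for the trace inner product, and

$$
\mathcal L_Z(I)=\frac1k\sum_ih'(Y_i)=W-\alpha I.
$$

By Lemma 2 and the Schur product theorem, $\mathcal L_Z=\Phi_+-\Phi_-$, where the maps $\Phi_\pm=\frac1k\sum_i\mathcal S_i^{\varphi_\pm}$ are positive and $\Phi_-(I)\preceq\frac{\alpha\eta}2I$. If $-I\preceq U\preceq I$, then

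$$
\pm\mathcal L_Z(U)\preceq\Phi_+(I)+\Phi_-(I)=\mathcal L_Z(I)+2\Phi_-(I)\preceq W-\beta I.
$$

This proves (3.5), and hence (3.6) for the spectral norm. Self-adjointness and duality give (3.6) for the trace norm.

The $j$-th Ky Fan norm of $U$ is the minimum of $\|U'\|_1+j\|U''\|$ over all decompositions $U=U'+U''$. For Hermitian $U$, the minimum is attained at Hermitian $U',U''$. Thus (3.6) holds for all Ky Fan norms, and Fan's dominance theorem gives the general case.

Finally, let $\alpha\le1/(1+R)$. Then $h'$ is nonnegative and convex on $(0,e^R]$, so $0\le h^{[1]}(x,y)\le\frac12(h'(x)+h'(y))$. Consequently

$$
0\le\operatorname{tr}\big(U\mathcal L_Z(U)\big)\le\frac1k\sum_i\operatorname{tr}\big(h'(Y_i)U^2\big)\le(\|W\|-\alpha)\|U\|_2^2.
$$

Since $\mathcal L_Z$ is self-adjoint, the Frobenius bound follows. ∎

Integrating (3.5) along a geodesic yields contraction.

**Lemma 4.** *For $X,Y\in\mathcal D$, let $\gamma(t)=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}$ for $0\le t\le1$, and let $\omega=\max_t\|W(\gamma(t))\|$. Then $\omega\le1+\alpha R_*$ and*

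$$
d_T(F(X),F(Y))\le(1-\beta/\omega)\,d_T(X,Y).
$$

*Proof.* We have $\gamma(t)\preceq(1-t)X+tY$ and $\gamma(t)^{-1}\preceq(1-t)X^{-1}+tY^{-1}$. So $\gamma(t)\in\mathcal D$, and Lemma 1 bounds $\omega$.

Put $\delta=d_T(X,Y)$. Direct differentiation gives $\pm\gamma'\preceq\delta\gamma$. By (3.5),

$$
\pm(F\circ\gamma)'\preceq\delta\,\gamma^{1/2}\big(W(\gamma)-\beta I\big)\gamma^{1/2}\preceq\delta\,(1-\beta/\omega)\,F(\gamma).
$$

For each vector $v\ne0$, the derivative of $\log\big(v^*F(\gamma(t))v\big)$ therefore has modulus at most $\delta(1-\beta/\omega)$. Integrate over $[0,1]$. ∎

The factor $\omega$ improves as the increments of the iteration decrease. The last lemma quantifies this.

**Lemma 5.** *For any $X_0\in[aI,bI]$, the increments $r_\nu=d_T(X_\nu,X_{\nu+1})$ satisfy*

$$
\sum_{\nu\ge0}r_\nu\le\frac{2r_0}\beta\le\Lambda R,\qquad r_\nu\le(1-\alpha R)^{-4}(1-\beta)^\nu r_0.
$$

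*Proof.* Note that $d_T(Z,F(Z))=\|\log W(Z)\|$. By (3.2), $\|V(X_0)\|\le R$, so

$$
r_0\le-\log(1-\alpha R)\le\frac{\alpha R}{1-\alpha R}.
$$

Lemmas 1 and 4 give $r_{\nu+1}\le qr_\nu\le(1-\beta/2)r_\nu$, which proves the first assertion.

Let $Z$ lie on the curve $\gamma$ from $X_\nu$ to $X_{\nu+1}$. Since $F$ is nonexpansive on $\mathcal D$,

$$
d_T(Z,F(Z))\le d_T(Z,X_{\nu+1})+d_T(F(X_\nu),F(Z))\le d_T(Z,X_{\nu+1})+d_T(X_\nu,Z)=r_\nu.
$$

Hence Lemma 4 applies with $\omega\le e^{r_\nu}$. Using $\beta\le1/2$, we obtain

$$
r_{\nu+1}\le(1-\beta e^{-r_\nu})\,r_\nu\le(1-\beta)(1+2\beta r_\nu)\,r_\nu.
$$

Finally, $\prod_\nu(1+2\beta r_\nu)\le e^{4r_0}\le(1-\alpha R)^{-4}$. ∎

### 3.2. Proof of the estimates

*Proof of Theorem 1.* The preliminary assertions and (i) follow from Lemmas 1 and 4.

(ii) By K1 and K2, $G\in[aI,bI]$, so $d_T(X_0,G)\le R$. Since $F(G)=G$, part (i) gives $d_T(X_\nu,G)\le Rq^\nu$. It also gives $d_T(X_\nu,G)\le r_\nu+q\,d_T(X_\nu,G)$. By Lemma 5,

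$$
d_T(X_\nu,G)\le\frac{2r_\nu}\beta\le C_1R\,(1-\beta)^\nu.
$$

With $\delta=d_T(X_\nu,G)$, we have $X_\nu-G\preceq(1-e^{-\delta})X_\nu\preceq b\delta I$. In the same way $G-X_\nu\preceq b\delta I$. This proves (ii).

(iii) For $0\le t\le1$, let $X_\nu(t)$ be the iterates starting from $(1-t)G+tX_0\in[aI,bI]$. Fix $t$, let $r_\nu$ be the increments of this orbit, and set

$$
U_\nu=X_\nu(t)^{-1/2}X_\nu'(t)X_\nu(t)^{-1/2},\qquad N_\nu=X_{\nu+1}(t)^{-1/2}X_\nu(t)^{1/2}.
$$

The chain rule gives $U_{\nu+1}=N_\nu\,\mathcal L_{X_\nu(t)}(U_\nu)\,N_\nu^*$. Both $\|N_\nu\|^2$ and $\|W(X_\nu(t))\|$ are at most $e^{r_\nu}$. Since $\beta\le1/2$, we have $e^r-\beta\le(1-\beta)e^{2r}$ for all $r\ge0$. Thus (3.6) yields

$$
\|U_{\nu+1}\|_{\rm ui}\le(1-\beta)\,e^{3r_\nu}\,\|U_\nu\|_{\rm ui}.
$$

By Lemma 5,

$$
\|X_\nu'(t)\|_{\rm ui}\le b\,\|U_\nu\|_{\rm ui}\le\frac ba\,e^{3\Lambda R}(1-\beta)^\nu\|X_0-G\|_{\rm ui}.
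$$

Integration in $t$ proves the first claim. If $\alpha\le1/(2+R)$, then $\alpha\le1/2$ and the Frobenius bound of Lemma 3 applies. The same computation then works with $\alpha$ in place of $\beta$. ∎

### 3.3. Some remarks

**Comparison with the Schatten estimates.** Suppose that $\alpha\le1/(2(1+2R))$, as in [7]. Then $\alpha\le1/2$, $\alpha R<1/4$, $\mu\ge2+3R$ and $R_*=R$. Hence $\eta\le\min\{1/4,2e^{-2-6R}\}$ and $\Lambda\le32/9$. It follows that

$$
q\le1-\tfrac35\alpha\le(1-\alpha)^{1/2},\qquad C_1\le12,\qquad C_2\le(b/a)^{12}.
$$

This proves (1.2). Since $m^{-1/p}\|B\|_p\le\|B\|$, it implies (1.1). In the Frobenius norm, part (iii) gives the factor $1-\alpha$ in place of $(1-\alpha)^{1/2}$, with a larger constant.

**The step bound is sharp for contraction.** Let $R>0$ and take all inputs equal to the scalar $a$, so that $F(x)=x(1-\alpha\log(x/a))$. If $\alpha R\ge1$, then $F(b)\le0$ and the iteration breaks down. If $\alpha R<1$ and $\alpha\ge2/(1+2R)$, then

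$$
\frac{d\log F}{d\log x}\bigg|_{x=b}=1-\frac\alpha{1-\alpha R}\le-1.
$$

So $F$ has no Thompson Lipschitz constant below one on $[a,b]$. For $R\ge1/2$, the condition $\alpha\le1$ follows from $\alpha<2/(1+2R)$, and the threshold in (i) is therefore exact.

**The convergence factor is almost optimal.** For scalar inputs, $F'(G)=1-\alpha$. If $\alpha<1$ and $X_0<G$, the iterates stay below $G$ and the ratios of successive errors tend to $1-\alpha$. No estimate can therefore have a smaller factor. The factor $1-\beta$ exceeds $1-\alpha$ by at most $2\alpha e^{2-2\mu}$.

## 4. GLT closure and the symbol of the Karcher mean

We now allow the symbols to be singular on sets of positive measure. In this section $G_n=\mathcal G(A_n^{(i)})$.

**Theorem 2.** *Let $\kappa_1,\dots,\kappa_k$ be measurable and PSD a.e. on $\Omega$, and let $g=\mathcal G(\kappa_i)$. The following are equivalent.*

*(a) For all HPD sequences $\{A_n^{(i)}\}\sim_{\rm GLT}\kappa_i$, we have $\{G_n\}\sim_{\rm GLT}g$.*

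*(b) For all such sequences, $\{G_n\}$ has some asymptotic eigenvalue distribution.*

*(c) Either $g=O$ a.e., or the sum $\ker\kappa_1(z)+\dots+\ker\kappa_k(z)$ is direct for a.e. $z$.*

For $s=1$, condition (c) says that either $\kappa_1\cdots\kappa_k=0$ a.e., or any two of the zero sets intersect in a null set.

### 4.1. The mean of singular matrices

Let $B$ be PSD, and let $J$ be an isometry whose range lies in $\operatorname{ran}B$. Then

$$
J(J^*B^\dagger J)^{-1}J^*\preceq B. \tag{4.1}
$$

Indeed, with $N=(B^\dagger)^{1/2}J$, the matrix $N(N^*N)^{-1}N^*$ is an orthogonal projection. Congruence by $B^{1/2}$ gives (4.1).

The left side of (4.1) is the classical shorted operator. The next formula is classical for $k=2$, and kernels of means of noninvertible operators are studied by Fujii and Seo [8]. We include a proof and claim no priority for it.

**Lemma 6.** *Let $B_1,\dots,B_k$ be PSD, let $J$ be an isometry onto $\mathcal M=\bigcap_i\operatorname{ran}B_i$, and let $S_i=(J^*B_i^\dagger J)^{-1}$. Then*

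$$
\mathcal G(B_i)=J\,\mathcal G(S_i)\,J^*,
$$

*where the right side is $O$ if $\mathcal M=\{0\}$. In particular, $\ker\mathcal G(B_i)=\sum_i\ker B_i$.*

*Proof.* Write $G=\mathcal G(B_i)$ and $G_\varepsilon=\mathcal G(B_i+\varepsilon I)$. Bounding all inputs but one by a multiple $cI$ of the identity gives $G\preceq c^{1-1/k}B_i^{1/k}$ for each $i$. Hence $\operatorname{ran}G\subseteq\mathcal M$, and we may assume $\mathcal M\ne\{0\}$. Write $G=JXJ^*$. By (4.1) and (2.2), $X\succeq\mathcal G(S_i)\succ O$. It remains to prove $\det X\le\det\mathcal G(S_i)$.

Let $Z_{i,\varepsilon}=G_\varepsilon\#(B_i+\varepsilon I)$, which decreases to a limit $Z_i$ as $\varepsilon\downarrow0$. Dividing the Karcher equation by two shows that $G_\varepsilon=\mathcal G(Z_{i,\varepsilon})$. For fixed $t>0$ and small $\varepsilon$, we have $Z_{i,\varepsilon}\preceq Z_i+tI$. Thus $G\preceq\mathcal G(Z_i+tI)$ for every $t>0$, and so $G\preceq\mathcal G(Z_i)$.

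The identity $Z_{i,\varepsilon}(B_i+\varepsilon I)^{-1}Z_{i,\varepsilon}=G_\varepsilon$ implies

$$
Z_i(B_i+tI)^{-1}Z_i\preceq G\qquad(t>0).
$$

Hence $\ker G\subseteq\ker Z_i$, so $Z_i=JZ_i'J^*$. Letting $t\downarrow0$ gives $Z_i'S_i^{-1}Z_i'\preceq X$. Since $X\preceq\mathcal G(Z_i')$, K3 yields

$$
\det X\le\prod_i(\det Z_i')^{1/k}\le(\det X)^{1/2}\big(\det\mathcal G(S_i)\big)^{1/2}.
$$

This is the required inequality. ∎

### 4.2. Projections associated with the kernel of a symbol

For a PSD symbol $\xi$, let $\pi_\xi(z)$ be the orthogonal projection onto $\ker\xi(z)$, and put

$$
c(\xi)=\frac1{s|\Omega|}\int_\Omega\dim\ker\xi.
$$

Suppose that the $H_n$ are PSD and $\{H_n\}\sim_\lambda\xi$. The test functions $\max\{0,1-|t|/\varepsilon\}$ show that, for fixed $\varepsilon>0$ and for any $\varepsilon_n\to0$,

$$
\limsup_n\frac{\#\{j:\lambda_j(H_n)\le\varepsilon_n\}}m\le c(\xi)\le\liminf_n\frac{\#\{j:\lambda_j(H_n)\le\varepsilon\}}m. \tag{4.2}
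$$

**Lemma 7.** *Let $\xi$ be a PSD symbol.*

*(i) There are orthogonal projections $\Pi_n$ with $\{\Pi_n\}\sim_{\rm GLT}\pi_\xi$ and $\operatorname{rank}\Pi_n/m\to c(\xi)$.*

*(ii) Let $\{H_n\}\sim_{\rm GLT}\xi$, and let $Q_n$ be orthogonal projections. If $\{H_nQ_n\}$ is zero-distributed and $\liminf_n\operatorname{rank}Q_n/m\ge c(\xi)$, then $\{Q_n\}\sim_{\rm GLT}\pi_\xi$.*

*Proof.* (i) By GLT5 and GLT3, there is a Hermitian sequence with symbol $\pi_\xi$. By GLT1, its eigenvalues cluster at $\{0,1\}$. It therefore differs by a zero-distributed sequence from its spectral projections $\Pi_n$ for $(1/2,\infty)$. The rank assertion follows from GLT1.

(ii) Choose $\{Y_n\}\sim_{\rm GLT}\xi^\dagger$. Then $E_n=I-\Pi_n-Y_nH_n$ is zero-distributed. Hence so is

$$
(I-\Pi_n)Q_n=Y_n(H_nQ_n)+E_nQ_n.
$$

This matrix has norm at most one, so its squared Frobenius norm is $o(m)$. Therefore

$$
\|Q_n-\Pi_n\|_2^2=\operatorname{rank}\Pi_n-\operatorname{rank}Q_n+2\|(I-\Pi_n)Q_n\|_2^2\le o(m).
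$$

Thus $\{Q_n-\Pi_n\}$ is zero-distributed. ∎

### 4.3. Proof of the closure criterion

*Proof of Theorem 2.* The implication (a)⇒(b) is GLT1.

**(c)⇒(a).** By monotonicity and Theorem A,

$$
G_n\preceq\mathcal G(A_n^{(i)}+r^{-1}I),\qquad\{\mathcal G(A_n^{(i)}+r^{-1}I)\}_n\sim_{\rm GLT}\mathcal G(\kappa_i+r^{-1}I). \tag{4.3}
$$

These symbols tend to $g$ a.e. By Lemma B, it suffices to find $L_n\preceq G_n$ with $\{L_n\}\sim_{\rm GLT}g$. If $g=O$ a.e., take $L_n=O$. Assume now that the kernels form a direct sum a.e.

Let $Q_n^{(i)}$ project onto the span of orthonormal eigenvectors of $A_n^{(i)}$ for its $\lfloor c(\kappa_i)m\rfloor$ smallest eigenvalues. By (4.2), $\{A_n^{(i)}Q_n^{(i)}\}$ is zero-distributed. Lemma 7(ii) gives $\{Q_n^{(i)}\}\sim_{\rm GLT}\pi_{\kappa_i}$.

The sequence $H_n=\sum_iQ_n^{(i)}$ has symbol $\xi=\sum_i\pi_{\kappa_i}$, and $\ker\xi=\bigcap_i\operatorname{ran}\kappa_i$. Let $P_n$ be the orthogonal projection onto $\ker H_n$. Then $H_nP_n=O$ and

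$$
\frac{\operatorname{rank}P_n}m\ge1-\sum_ic(\kappa_i)=c(\xi).
$$

The last equality is the only place where directness of the sum is used. By Lemma 7(ii), $\{P_n\}\sim_{\rm GLT}\pi_\xi$.

Since $Q_n^{(i)}$ commutes with $A_n^{(i)}$ and $Q_n^{(i)}P_n=O$, we have

$$
C_n^{(i)}:=P_n(A_n^{(i)})^{-1}P_n+I-P_n=P_n\big(A_n^{(i)}+Q_n^{(i)}\big)^{-1}P_n+I-P_n.
$$

The symbol $\kappa_i+\pi_{\kappa_i}$ is invertible a.e. Hence the HPD matrices $C_n^{(i)}$ form a GLT sequence with symbol $\pi_\xi\kappa_i^\dagger\pi_\xi+I-\pi_\xi$, which is HPD a.e. Define

$$
L_n=P_n\,\mathcal G\big((C_n^{(i)})^{-1}\big)\,P_n.
$$

By Theorem A and GLT3, $\{L_n\}$ is GLT. By K2 and Lemma 6, its symbol is $g$.

Finally, let $J_n$ be an isometry onto $\operatorname{ran}P_n$. By K2, (2.2) and (4.1),

$$
L_n=J_n\,\mathcal G\Big(\big(J_n^*(A_n^{(i)})^{-1}J_n\big)^{-1}\Big)\,J_n^*\preceq G_n.
$$

This proves (a).

**(b)⇒(c).** Suppose that (c) fails. Lemma 6 gives $\ker g=\sum_i\ker\kappa_i$, and therefore

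$$
c(g)<c_0:=\min\Big\{1,\sum_ic(\kappa_i)\Big\}.
$$

By GLT5 and GLT3, choose PSD sequences $\{B_n^{(i)}\}\sim_{\rm GLT}\kappa_i$ and a sequence $\{\Gamma_n\}\sim_{\rm GLT}g$. We construct two families of HPD inputs with symbols $\kappa_i$.

*First family.* Theorem A and GLT4 give

$$
\lim_{r\to\infty}\lim_n\,p\big(\mathcal G(B_n^{(i)}+r^{-1}I)-\Gamma_n\big)=0.
$$

If $r(n)\to\infty$ slowly enough, the inputs $B_n^{(i)}+r(n)^{-1}I$ therefore have a mean with GLT symbol $g$.

*Second family.* Take $\Pi_n^{(i)}$ from Lemma 7(i) for $\xi=\kappa_i$. Place bases of their ranges side by side, and perturb the resulting matrix slightly so that it has full rank. This produces orthogonal projections $Q_n^{(i)}$ of the same ranks, with $\|Q_n^{(i)}-\Pi_n^{(i)}\|\le1/m$. Their ranges span a space of dimension

$$
\min\Big\{m,\sum_i\operatorname{rank}\Pi_n^{(i)}\Big\}=(c_0+o(1))\,m.
$$

The PSD matrices $\widetilde B_n^{(i)}=(I-Q_n^{(i)})B_n^{(i)}(I-Q_n^{(i)})$ still have symbol $\kappa_i$. By Lemma 6, their mean vanishes on this space. Choose $0<\varepsilon_n\le1/m$ such that

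$$
\big\|\mathcal G(\widetilde B_n^{(i)}+\varepsilon_nI)-\mathcal G(\widetilde B_n^{(i)})\big\|\le1/m.
$$

The inputs $\widetilde B_n^{(i)}+\varepsilon_nI$ are HPD with symbols $\kappa_i$. Their mean has at least $(c_0+o(1))m$ eigenvalues not exceeding $1/m$.

Now alternate the two families along the index sequence. The symbols are unchanged, because the families differ by zero-distributed sequences. If the resulting $\{G_n\}$ had an eigenvalue distribution, the first family would force it to be that of $g$. The second family then contradicts (4.2), since $c_0>c(g)$. ∎

### 4.4. Toeplitz inputs

The obstruction in Theorem 2 does not occur for Toeplitz matrices. The lower bound below is an instance of the inequality for positive linear maps [13]. We prove it in the form needed for unbounded singular symbols.

**Theorem 3.** *Let $f_1,\dots,f_k\in L^1([-\pi,\pi]^d)$ be PSD a.e., with all $T_n(f_i)$ HPD. Put $g=\mathcal G(f_i)$ and $G_n=\mathcal G(T_n(f_i))$. Then*

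$$
T_n(g)\preceq G_n,\qquad\{G_n\}\sim_{\rm GLT}g.
$$

*Suppose also that $aI\preceq f_i\preceq bI$ a.e., with $a>0$, and that the Fourier coefficients satisfy*

$$
E=\frac1k\sum_i\sum_{j\in\mathbb Z^d}(|j_1|+\dots+|j_d|)\,\|\hat f_{i,j}\|_2^2<\infty.
$$

*Then $\|G_n-T_n(g)\|_1\le e_n$, where*

$$
e_n=\frac{bE}{2a^2}\,\frac{N(n)}{\min_ln_l}.
$$

*Under (3.1), the iteration started at $T_n(g)$ satisfies $\|X_{n,\nu}-G_n\|_1\le C_2(1-\beta)^\nu e_n$.*

*Proof.* By K3, $g\in L^1$. With $u(\theta)=(e^{-\mathrm ij\cdot\theta})_{j=1}^n$, we have

$$
T_n(f)=(2\pi)^{-d}\int uu^*\otimes f\,d\theta.
$$

By (2.2) and homogeneity, $\mathcal G(uu^*\otimes f_i)=uu^*\otimes g$.

For a fixed vector $v$, the function $(B_i)\mapsto v^*\mathcal G(B_i)v$ is concave on PSD tuples. It has a supporting affine majorant at the interior point $(T_n(f_i))_i$. Integrating this majorant gives $v^*T_n(g)v\le v^*G_nv$. Closure now follows from (4.3) and Lemma B.

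Assume the additional hypotheses. Then $aI\preceq T_n(g)\preceq G_n\preceq bI$. Comparing ordered eigenvalues, and using $x-y\le b\log(x/y)$ for $0<y\le x\le b$, we obtain

$$
\|G_n-T_n(g)\|_1\le b\big(\log\det G_n-\log\det T_n(g)\big). \tag{4.4}
$$

Let $\phi$ be continuous and convex on $[a,b]$, and let $aI\preceq f\preceq bI$. Jensen's inequality, applied to each eigenvector of $T_n(f)$, gives $\operatorname{tr}\phi(T_n(f))\le\operatorname{tr}T_n(\phi(f))$. For $\phi=-\log$, this and K3 yield

$$
\log\det T_n(g)\ge\operatorname{tr}T_n(\log g)=\frac1k\sum_i\operatorname{tr}T_n(\log f_i).
$$

For $\phi(t)=\log t+t^2/(2a^2)$, Parseval's identity yields

$$
\begin{aligned}
\log\det T_n(f_i)-\operatorname{tr}T_n(\log f_i)
&\le\frac1{2a^2}\operatorname{tr}\big(T_n(f_i^2)-T_n(f_i)^2\big)\\
&=\frac{N(n)}{2a^2}\sum_j\Big(1-\prod_l\big(1-|j_l|/n_l\big)_+\Big)\|\hat f_{i,j}\|_2^2.
\end{aligned}
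$$

The factor in parentheses is at most $\sum_l|j_l|/n_l$. Average over $i$, apply K3 to $G_n$, and substitute in (4.4). The last assertion is Theorem 1(iii). ∎

For $d=1$, the bound $e_n$ does not depend on $n$. Under the additional hypotheses, the initial guess $T_n(g)$ therefore reaches any prescribed *unnormalized* trace norm accuracy in a number of steps independent of $n$. This gives, for such Toeplitz inputs, the quantitative gain asked for in [7, Section 6].

## 5. An explicit example

Let $s=d=1$ and $n=2l$. Put $\varepsilon=n^{-4}$ and $\theta=1/n$, and let $O_\theta$ be the plane rotation by $\theta$. Define

$$
A=\operatorname{diag}(1,\varepsilon),\qquad B=O_\theta AO_\theta^T,\qquad A_n=A\otimes I_l,\qquad B_n=B\otimes I_l.
$$

For odd $n$, append a diagonal entry $1$ to the matrices of order $n-1$.

Both sequences are HPD and uniformly bounded. Up to rank one, both differ from $D_n(\chi)$ by $O(1/n)$ in norm, where $\chi$ is the indicator function of $[0,1/2]$. So both have GLT symbol $\chi$.

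The formula for the geometric mean of $2\times2$ matrices with equal determinant $\varepsilon$ gives

$$
A\#B=\frac{\sqrt\varepsilon\,(A+B)}{\sqrt{\det(A+B)}},\qquad\det(A+B)=4\varepsilon+(1-\varepsilon)^2\sin^2\theta.
$$

Hence $\|A\#B\|=O(1/n)$, and $\{A_n\#B_n\}$ is zero-distributed. The geometric mean of the symbols, however, is $\chi\ne0$.

This contradicts Theorem 4 of the arXiv version of [11]. Tensoring with $I_s$ contradicts its block version, Theorem 6. The argument there identifies the limit of the sequences $\{(A_n+tI)\#B_n\}$, as $t\downarrow0$, with $\{A_n\#B_n\}$. In the present example the limiting symbol is $\chi$, so this identification fails. The results of [7] are not affected, since their symbols are positive definite a.e.

## 6. Conclusions

Under common spectral bounds and the step condition (3.1), the additive Richardson iteration converges at a dimension-independent rate in every unitarily invariant norm. For PSD symbols, Theorem 2 determines exactly when the symbols alone force GLT closure. The following questions remain open.

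- Can the term $\alpha\eta$ be removed from the spectral norm rate, with a constant independent of $m$ and $k$?
- For $R>1/2$ and $2/(1+2R)\le\alpha<1/R$, contraction on the whole interval can fail. Does a dimension-independent convergence estimate still hold?
- When condition (c) fails, which eigenvalue distributions can the mean have?

## References

1. D. Ahmad, M. F. Khan, S. Serra-Capizzano, *Matrix-sequences of geometric means in the case of hidden (asymptotic) structures*, Mathematics 13 (2025), 393.
2. G. Barbarino, *Equivalence between GLT sequences and measurable functions*, Linear Algebra Appl. 529 (2017), 397–412.
3. G. Barbarino, C. Garoni, S. Serra-Capizzano, *Block generalized locally Toeplitz sequences: theory and applications in the multidimensional case*, Electron. Trans. Numer. Anal. 53 (2020), 113–216.
4. R. Bhatia, T. Sano, *Loewner matrices and operator convexity*, Math. Ann. 344 (2009), 703–716.
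5. D. A. Bini, B. Iannazzo, *Computing the Karcher mean of symmetric positive definite matrices*, Linear Algebra Appl. 438 (2013), 1700–1710.
6. D. A. Bini, B. Iannazzo, J. Meng, *Geometric means of quasi-Toeplitz matrices*, arXiv:2102.04302.
7. S. Ferri, V. Loi, S. Serra-Capizzano, G. Tento, *Karcher means of structured matrices are asymptotically structured: a study via Schatten estimates for the additive Richardson iteration*, arXiv:2611.27335.
8. J. I. Fujii, Y. Seo, *The relative operator entropy and the Karcher mean*, Linear Algebra Appl. 542 (2018), 4–34.
9. C. Garoni, S. Serra-Capizzano, *Generalized Locally Toeplitz Sequences: Theory and Applications*, vol. I, Springer, 2017.
10. S. Gaubert, Z. Qu, *The contraction rate in Thompson metric of order-preserving flows on a cone – application to generalized Riccati equations*, arXiv:1206.0448.
11. A. Ilyas, M. F. Khan, V. Loi, S. Serra-Capizzano, *Geometric means of HPD GLT matrix-sequences: a maximal result beyond invertibility assumptions on the GLT symbols*, arXiv:2505.03256. Journal version: doi:10.1016/j.laa.2025.08.004.
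12. J. Lawson, Y. Lim, *Karcher means and Karcher equations of positive definite operators*, Trans. Amer. Math. Soc. Ser. B 1 (2014), 1–22.
13. Y. Lim, M. Pálfia, *Matrix power means and the Karcher mean*, J. Funct. Anal. 262 (2012), 1498–1514.
14. Y. Lim, M. Pálfia, *Strong law of large numbers for the $L^1$-Karcher mean*, arXiv:1912.09295.
15. R. D. Nussbaum, *Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations*, Differential Integral Equations 7 (1994), 1649–1707.
16. T. Zhang, *A majorization-minimization algorithm for computing the Karcher mean of positive definite matrices*, arXiv:1312.4654.
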